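# Sharp $\mathscr L^p$ minimax constants for hyperbolic wavelet deconvolution with tied directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A periodic function of mixed smoothness is to be recovered from a regular-smooth anisotropic convolution observed in Gaussian white noise. The minimax $\mathscr L^p$-risk is studied to within a factor $1+o(1)$ when at least two coordinate directions are tied as the hardest. For $1\le p\le2$, under dense-phase conditions on the Besov indices, it is equivalent to the $p$th absolute Gaussian moment times the power $p/2$ of the minimax quadratic risk. For balls defined by wavelet coefficients, this is proved when all directions are tied. For Sobolev balls and kernels with asymptotically exact power decay, an explicit $\mathscr L^p$ version of Pinsker's constant follows. If all directions are tied, that constant is also valid for $p>2$ inside the dense phase. One estimator, depending on neither $p$ nor the ball, attains these risks. The main tool is a central limit theorem for hyperbolic sums with non-random coefficients.

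## 1. Introduction

The problem studied here is the recovery of a real function $f$ on the torus $\mathbb T^m$ from

$$dY(x)=g*f(x)\,dx+\varepsilon\,d\mathsf B(x),\tag{1}$$

where $\mathsf B$ is a Brownian sheet, $g$ is known, $m$ is fixed and $\varepsilon\to0$. The smoothness $s_\ell$ of $f$ and the degree of ill-posedness $\nu_\ell$ of $g$ may vary with the direction $\ell$. Performance over a class $\Theta$ is measured against

$$R_p=R_p(\Theta)=\inf_{\tilde f}\sup_{f\in\Theta}\mathbb E\|\tilde f-f\|_p^p .$$

Wishart [24] stated upper bounds for hyperbolic wavelet thresholding in (1). In the regular-smooth case they cover $1\le p\le2$ and contain a logarithmic factor conjectured there to be suboptimal. For convolution in one variable, upper and lower bounds agreeing up to logarithms appear in [4, 2, 3]. Exact orders under mixed smoothness and quadratic loss are given in [20, 1] for direct observations.

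Sharp constants are known mainly for quadratic loss. They go back to Pinsker [21], with extensions to Besov balls [12], inverse problems [10] and tensor product spaces [16]. Korostelev [18] treated the uniform norm. For other $p$, Guerre and Tsybakov [15] found the constants for analytic classes, where the bias is negligible. At finite smoothness the bias is as large as the noise, and no explicit constant for a Sobolev ball with $p\ne2,\infty$ seems to have been published.

This paper obtains such constants. Put

$$a_\ell=\nu_\ell+\tfrac12,\qquad \kappa=\max_\ell\frac{a_\ell}{s_\ell+a_\ell},\qquad \alpha=\frac1\kappa-1,$$

and let $\mu$ be the number of directions attaining the maximum. These directions are called *tied*. All directions are tied when $s$ is proportional to $a$, for example when $s_\ell$ and $\nu_\ell$ do not depend on $\ell$. For a regular-smooth kernel, $\mu\ge2$ and Besov indices $\pi,r>2\kappa$, the main result is

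$$R_p\sim \mathsf m_p\,R_2^{p/2}\quad(1\le p\le2),\qquad \mathsf m_p=\mathbb E|\mathcal N|^p,\quad \mathcal N\sim N(0,1).$$

For the wavelet balls of [24] it requires $\mu=m$. For Sobolev balls, under a limit condition on $g$, the right side is explicit, and when $\mu=m$ the formula extends to all $p<2/\kappa$.

The Gaussian moment appears because the error is spread over many resolution levels of incomparable shapes. Such a sum, viewed as a function of $x$, is asymptotically a scale mixture of Gaussians, however its coefficients are arranged (Lemma 3). The earlier results nearest to this lemma are the lacunary central limit theorem of Salem and Zygmund [22], the limit theorems for Rademacher chaos in [6], and the coincidence estimates for hyperbolic Haar sums in [5].

### 1.1. Outline of the article

Section 2 fixes the setting and Section 3 defines the estimator. Section 4 states the results and compares them with [24]. Section 5 records what remains open. The proofs, followed by four lemmas, are in Section 6.

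## 2. Preliminaries

### 2.1. Notation

The tied directions are numbered $1,\dots,\mu$, and $j''=(j_{\mu+1},\dots,j_m)$ denotes the remaining part of a vector. For $j\in\mathbb N_0^m$, write $|j|=\sum j_\ell$. For a finite vector $u$, let $[u]_q$ be its $\ell^q$ norm with respect to the uniform probability measure on its indices. The spectrum of $f$ is the support of its Fourier coefficients $f_\omega$, $\omega\in\mathbb Z^m$. Throughout,

$$n=\lceil\log_2\varepsilon^{-1}\rceil,\qquad M=n^{\mu-1},\qquad T=2^{\lceil\sqrt n\rceil}.$$

Estimators may be randomised. By Jensen's inequality, averaging out the randomisation increases none of the risks.

### 2.2. Convolution types

As in [24], $g$ is real and

$$|g_\omega|\asymp\prod_{\ell=1}^m(1+\omega_\ell^2)^{-\nu_\ell/2}\exp\{-\theta_\ell|\omega_\ell|^{\beta_\ell}\},\qquad \nu_\ell,\theta_\ell\ge0,\ \beta_\ell>0 .$$

Direct observation, $g_\omega\equiv1$, is allowed. The regular-smooth case $\theta=0$ is assumed everywhere except in Theorem 3.

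Dividing by $g_\omega$ turns (1) into $Z=f+\varepsilon\xi$. Here $\xi$ is a stationary centred Gaussian generalised field with $\operatorname{Var}\langle\xi,h\rangle=\|\mathcal Kh\|_2^2$, and $\mathcal K$ is the Fourier multiplier $|g_\omega|^{-1}$.

### 2.3. Hyperbolic wavelet bases

Take the periodised basis of a real Meyer wavelet in the Schwartz class [17]. Level $0$ is the constant function, with $N_0=1$, and level $j\ge1$ has $N_j=2^{j-1}$ wavelets. Tensor products give an orthonormal basis $\psi_{jk}$, with $N_j=\prod N_{j_\ell}$ elements at level $j\in\mathbb N_0^m$. It satisfies, with distances taken on the torus,

$$|\psi_{jk}(x)|\le CN_j^{1/2}\prod_\ell\big(1+N_{j_\ell}|x_\ell-k_\ell/N_{j_\ell}|\big)^{-3}.\tag{2}$$

Let $Q_j$ be the orthogonal projection on level $j$, and put $b_{jk}(f)=N_j^{1/2}\langle f,\psi_{jk}\rangle$. Then $\|Q_jf\|_q\asymp[b_j(f)]_q$, with equality for $q=2$.

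Let $\Delta_j$ be the Fourier projection on $\{\omega:\lfloor2^{j_\ell-1}\rfloor\le|\omega_\ell|<2^{j_\ell}\text{ for all }\ell\}$. Both $Q_jf$ and $\Delta_jf$ have spectrum in

$$D_j=\{\omega:\lfloor2^{j_\ell-3}\rfloor\le|\omega_\ell|<2^{j_\ell}\text{ for all }\ell\}.$$

The sets $D_j$ and $D_{j'}$ are disjoint unless $\|j-j'\|_\infty\le2$.

### 2.4. Besov spaces

**Definition 1.** Let $s\in(0,\infty)^m$, $L>0$ and $0<r\le\infty$. Put $N_j^s=\prod N_{j_\ell}^{s_\ell}$ and $w_\omega=\prod(1+\omega_\ell^2)^{s_\ell/2}$.

- The *wavelet ball* is $\{f:\|(N_j^s[b_j(f)]_\pi)_j\|_{\ell^r}\le L\}$, for $1\le\pi\le\infty$.
- The *Fourier ball* is $\{f:\|(N_j^s\|\Delta_jf\|_\pi)_j\|_{\ell^r}\le L\}$, for $1<\pi<\infty$.
- The *Sobolev ball* is $\{f:\sum w_\omega^2|f_\omega|^2\le L^2\}$. For it, set $\pi=r=2$.

The first is the ball of [24, Definition 1], which describes dominating mixed smoothness. Each of the others lies between two multiples of the wavelet ball with the same indices. Every one of them bounds the $\ell^r$ sum of certain norms of the pieces $P_jf$, where $P_j=Q_j$ for wavelet balls and $P_j=\Delta_j$ otherwise.

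### 2.5. Unconditional decompositions

If $F_j$ has spectrum in $D_j$, the Littlewood–Paley theorem [13] gives

$$\Big\|\sum_jF_j\Big\|_q\le C_q\Big(\sum_j\|F_j\|_q^2\Big)^{1/2},\qquad2\le q<\infty.\tag{3}$$

Bourgain's vector-valued theorem [7, 8] is also needed. Let $E$ be a Banach space and $1<q<\infty$. If the conjugate function operator is bounded on $\mathscr L^q(\mathbb T;E)$, then so is $\sum_j\epsilon_j\Delta_j$ for every choice of signs. The bound depends only on $q$ and on the norm of the conjugate function operator.

## 3. Estimation

Following Nemirovski's splitting device [19], draw an independent copy $\xi^*$ of $\xi$ and form the independent observations

$$Z'=Z+\varepsilon n^{-1}\xi^*,\qquad Z''=Z-\varepsilon n\xi^* .$$

Their noise levels are $\varepsilon(1+n^{-2})^{1/2}$ and $\varepsilon(1+n^2)^{1/2}$. Put

$$v_j=\varepsilon N_j^{1/2}\max_{\omega\in D_j}|g_\omega|^{-1}\asymp\varepsilon2^{\langle j,a\rangle}.$$

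The covariance matrix of $b_j(Z)$ has operator norm at most $v_j^2$.

### 3.1. Pilot estimators

Let $\mathbb G=n^{-3}\mathbb Z\cap[0,3n]$. The following $n^{O(1)}$ pilots are computed from $Z'$.

1. Soft thresholding of the $b_{jk}(Z')$ at $\lambda v_j$, for $\lambda=1,2,4,\dots,2^n$.
2. The Pinsker filters $(1-w_\omega/\Lambda)_+Z'_\omega$, for $s_\ell,\log_2\Lambda\in\mathbb G$.
3. For each wavelet or Fourier ball that is bounded in $\mathscr L^2$ and has $s_\ell,1/\pi,1/r,L\in\mathbb G$, an estimator whose maximal quadratic risk is within a factor $1+1/n$ of the best possible from $Z'$.

The third family is not explicit. It can be omitted for Theorem 1(i) and for all results on Sobolev balls.

### 3.2. Local selection

Set $\hat b_j=b_j(Z)$ if $N_j<T$, and $\hat b_j=0$ if $|j|>n^2$. The other levels are called *active*. Divide the locations of an active level into congruent rectangular blocks $B$ with sides $T\wedge N_{j_\ell}$, so that $|B|\ge T$. Define

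$$\mathcal C_B=\{u:[u-b_B(Z')]_q\le2\sqrt q\,v_j\text{ for all integers }2\le q\le2+\log n\},$$

and $\zeta_B=n^3|B|^{-1/2}v_j$.

The *candidates* on $B$ are the Euclidean projections on the convex set $\mathcal C_B$ of the pilots' coefficient vectors, together with the projection $u^0$ of the zero vector. Let $u^*$ be a candidate nearest to $b_B(Z'')$. Put $\hat b_B=u^0$ if $[u^*-u^0]_2\le4\zeta_B$, and $\hat b_B=u^*$ otherwise. The estimator is

$$\hat f=\sum_{j,k}N_j^{-1/2}\,\hat b_{jk}\,\psi_{jk}.$$

It depends on neither $p$ nor $\Theta$.

## 4. Convergence results

Write $\hat R_p=\sup_{f\in\Theta}\mathbb E\|\hat f-f\|_p^p$ and

$$\rho=\varepsilon^{1-\kappa}\,n^{(\mu-1)(1/2-\kappa/r)_+}.$$

**Theorem 1.** *Let $\theta=0$, let $\Theta$ be a ball of Definition 1, and let $1\le p<\infty$ satisfy*

$$(p\vee2)\,\kappa<\pi\wedge2.\tag{4}$$

*(i) $\hat R_p\asymp R_p\asymp\rho^p$.*

*(ii) If $r>2\kappa$, then $\hat R_2\sim R_2$.*

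*(iii) Suppose that $r>2\kappa$, $\mu\ge2$ and $p\le2$. If $\Theta$ is a wavelet ball, suppose also that $\mu=m$. Then*

$$\hat R_p\sim R_p\sim\mathsf m_p\,R_2^{p/2}.$$

**Theorem 2.** *Let $\theta=0$, $\mu\ge2$, and let $\Theta$ be the Sobolev ball. Suppose that, for every $\omega''\in\mathbb Z^{m-\mu}$,*

$$|g_\omega|\prod_{\ell\le\mu}|\omega_\ell|^{\nu_\ell}\to\mathsf g(\omega'')\qquad\text{as }\min_{\ell\le\mu}|\omega_\ell|\to\infty .$$

*Put*

$$A=\frac1{(\mu-1)!\,a_1\cdots a_\mu}\sum_{\omega''}\mathsf g(\omega'')^{-2}\prod_{\ell>\mu}(1+\omega_\ell^2)^{-s_\ell/\alpha},$$

*where the sum has one term if $\mu=m$, and*

$$\mathsf P=\Big(\frac{L^2}\kappa\Big)^{\kappa}\Big\{\frac{1-\kappa}{1+\kappa}\,A\,\varepsilon^2\,(2\kappa\log\varepsilon^{-1})^{\mu-1}\Big\}^{1-\kappa}.$$

*Then $\hat R_p\sim R_p\sim\mathsf m_p\,\mathsf P^{p/2}$ for $1\le p\le2$. If $\mu=m$, this holds for all $1\le p<2/\kappa$.*

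The next statement is routine; compare [11] for quadratic loss. It is included to cover the other case considered in [24].

**Theorem 3.** *Let $\Theta$ be a ball of Definition 1 and $1\le p<\infty$. Suppose that some $\theta_\ell>0$ and that $s'_\ell=s_\ell-(1/\pi-1/p)_+>0$ for all $\ell$. Then*

$$R_p\asymp(\log\varepsilon^{-1})^{-p\min\{s'_\ell/\beta_\ell\,:\,\theta_\ell>0\}},$$

*and a projection estimator independent of $p$ and $\Theta$ attains this order.*

**Remark 1.** Let $\gamma_x=(\sum x_\ell^{-1})^{-1}$. The dense-phase bound in [24, Theorem 1] is $\varepsilon^{p\gamma_s/(\gamma_s+m\gamma_a)}$ times a power of the logarithm. When all directions are tied, Theorem 1 raises the exponent from $p\alpha/(\alpha+m)$ to $p\alpha/(\alpha+1)$. For some other parameters the bound stated in [24] cannot hold. With $m=p=\pi=2$, $s=(1,1)$ and $\nu=(0,5/2)$, it has exponent $14/19$, whereas the minimax exponent is $1/2$.

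**Remark 2.** For direct observation with $m=2$ and $s=(1,1)$, Theorem 2 reads

$$R_p^{1/p}\sim\mathsf m_p^{1/p}\,(3L^2)^{1/6}\big(\tfrac43\,\varepsilon^2\log\varepsilon^{-1}\big)^{1/3},\qquad1\le p<6 .$$

In general a fraction $\kappa$ of $\mathsf P$ is squared bias, so the factor $\mathsf m_p$ is not explained by the Gaussian noise alone.

**Remark 3.** Theorem 2 fails for $p>2/\kappa$. Testing zero against one wavelet of level $(j_1,0,\dots,0)$, with $2^{-j_1(s_1+\nu_1)}\asymp\varepsilon$, gives $R_p^{1/p}\ge c\,\varepsilon^{(s_1-1/2+1/p)/(s_1+\nu_1)}$. This exponent is then smaller than $1-\kappa$.

## 5. Conclusions

Ties between directions produce the logarithmic factor in $\rho$. Under the conditions of Theorems 1(iii) and 2, they also reduce the sharp $\mathscr L^p$ problem to the quadratic one.

Constants for $p\neq2$ are not obtained when $\mu=1$, or for wavelet balls with $\mu<m$. For $p>2$ they are obtained only for Sobolev balls with $\mu=m$. The regular-smooth case outside (4), which includes the sparse phase, is not treated.

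## 6. Proofs

Two auxiliary parameters $K$ and $\delta$ appear. Limits are taken in the order $\varepsilon\to0$, $\delta\to0$, $K\to\infty$. Constants $C,c$ do not depend on these three quantities or on $f\in\Theta$, and $C_K$ may depend on $K$. The symbol $o(1)$ refers to $\varepsilon\to0$ and is uniform over $\Theta$. Write $e=\hat f-f$, $b=b(f)$, $e_j=b_j(e)$, $e_B=b_B(e)$ and $\bar p=p\vee2$.

### 6.1. Upper bound in Theorem 1(i)

Let $\mathcal E$ be the event on which the following hold:

- $b_B\in\mathcal C_B$ for every block;
- $|B|^{-1}|\langle b_B(Z'')-b_B,u-u'\rangle|\le\zeta_B[u-u']_2$ for every block and all candidates $u,u'$;
- $|b_{jk}(Z)-b_{jk}|\le n^2v_j$ whenever $N_j<T$.

The variable $[b_B(Z')-b_B]_q$ has mean at most $\sqrt{2q}\,v_j$. It is a $\sqrt2\,v_jT^{-1/q}$-Lipschitz function of a standard Gaussian vector, and $T^{2/q}$ exceeds every power of $n$. Given $Z'$, the other two conditions allow Gaussian variables at least $n^2/2$ standard deviations. There are at most $2^{Cn^2}$ conditions, so Gaussian concentration gives $\mathbb P(\mathcal E^c)\le \exp(-cn^4)$.

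Condition (4) and $a_\ell\ge1/2$ imply $s_\ell>(1/\pi-1/\bar p)_+$, and hence $\|Q_jf\|_{\bar p}\le C2^{-c|j|}$. On $\mathcal E$, the inactive levels therefore contribute at most $\varepsilon2^{C\sqrt n}=o(\rho)$ to $\sum_j\|Q_je\|_{\bar p}$. Since $\hat b_B\in\mathcal C_B$ always, $\mathbb E\|e\|_{\bar p}^{2\bar p}\le2^{Cn^2}$. Thus $\mathcal E^c$ makes a negligible contribution to the risk. All bounds on $e$ below are understood on $\mathcal E$.

For every fixed integer $q\ge2$ and small $\varepsilon$,

$$[e_B]_q\le4\sqrt q\,v_j.\tag{5}$$

For any candidate $u$, the choice of $u^*$ gives $[u^*-b_B]_2^2-[u-b_B]_2^2\le2\zeta_B[u^*-u]_2$, so $[u^*-b_B]_2\le[u-b_B]_2+2\zeta_B$. Projection on $\mathcal C_B$ does not increase the distance to $b_B$. In particular, if $[b_B]_2\le\zeta_B$, then $[u^*-u^0]_2\le4\zeta_B$ and $[e_B]_2\le[b_B]_2$. It follows that, for every pilot $\tilde f$,

$$[e_B]_2\le[b_B(\tilde f-f)]_2+6\min\{\zeta_B,[b_B]_2\}.\tag{6}$$

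The next claim is that, at each active level,

$$[e_j]_{\bar p}\le C_\vartheta\,v_j^{1-\vartheta}[b_j]_\pi^{\vartheta}\qquad\text{for }0<\vartheta<(\pi\wedge2)/\bar p.\tag{7}$$

Scale so that $v_j=1$, and put $\pi'=\pi\wedge2$ and $y=[b_j]_{\pi'}$. By (5), only $y<1$ needs attention. Fix a small $\eta>0$.

Soft thresholding of $b+z$ at $\lambda$ has error at most $\min(|b|,2\lambda)+(|z|-\lambda)_+$. Its mean square over the level is therefore at most $C\lambda^{2-\pi'}y^{\pi'}+C_q\lambda^{2-q}$. The last term is absent for $\lambda=2^n$, because $|z|\le3T^{m/2}$ on $\mathcal E$. Taking the largest available $\lambda\le y^{-\eta}$, and $q\ge2+2/\eta$, gives the bound $Cy^{\pi'-\eta}$.

The inequality $[b_B]_2\le|B|^{1/\pi'-1/2}[b_B]_{\pi'}$ shows that the average over blocks of $\min\{\zeta_B,[b_B]_2\}^2$ is at most $n^6\min(T^{-1},y^{\pi'})\le Cy^{\pi'-\eta}$. So (6) yields $[e_j]_2^2\le Cy^{\pi'-\eta}$. Interpolation with (5), for large $q$, proves (7).

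Put $y_j=2^{\langle j,s\rangle}[b_j]_\pi$, so that $\|(y_j)\|_{\ell^r}\le C$, and note that $\langle j,s\rangle\ge\alpha\langle j,a\rangle+c|j''|$. If $r\le2\kappa$, then (7) with $\vartheta=\kappa$ gives $[e_j]_{\bar p}^2\le C\varepsilon^{2-2\kappa}y_j^{2\kappa}$, and (3) gives $\|e\|_{\bar p}\le C\rho$.

For $r>2\kappa$, define $t\asymp n$ by $\varepsilon2^{t/\kappa}=M^{-1/r}$, and put $u_j=\langle j,a\rangle-t$. Then

$$v_j\asymp\rho M^{-1/2}2^{u_j},\qquad [b_j]_\pi/v_j\le C2^{-u_j/\kappa-c|j''|}M^{1/r}y_j .$$

Use (7) with $\vartheta=\kappa/2$ when $u_j<0$, and with some $\vartheta\in(\kappa,r/2)$ allowed by (4) when $u_j\ge0$. This gives

$$[e_j]_{\bar p}^2\le C\rho^2\,2^{-c(|u_j|+|j''|)}(M^{-1}+y_j^r),$$

with $y_j^r$ omitted if $r=\infty$. At most $CM(1+|u_j|)^{\mu-1}$ levels share given values of $j''$ and $\lfloor u_j\rfloor$. For the *layer*

$$\mathcal J=\mathcal J(K)=\{j:|u_j|\le K,\ |j''|\le K\},$$

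summation therefore yields

$$\sum_j\|Q_je\|_{\bar p}^2\le C\rho^2,\qquad\sum_{j\notin\mathcal J}\|Q_je\|_{\bar p}^2\le(C2^{-cK}+o(1))\rho^2.\tag{8}$$

With (3), this proves the upper bound. Adding finitely many pilots does not affect any of these arguments.

### 6.2. Lower bound in Theorem 1(i)

Consider a bounded prior on functions with spectrum in $\bigcup_{j\in\mathcal A}D_j$, with $\mathcal A$ finite. Let $\Pi$ be the Fourier projection on this set. Since $f=\Pi Z-\varepsilon\Pi\xi$, the residual $X=f-\mathbb E[f\mid Z]$ equals $-\varepsilon(\Pi\xi-\mathbb E[\Pi\xi\mid Z])$. Hence

$$\mathbb E|X(x)|^q\le C_q\Big(\sum_{j\in\mathcal A}v_j^2\Big)^{q/2}\qquad\text{for all }x.\tag{9}$$

If $r>2\kappa$, take $\mathcal A=\mathcal J(\max a_\ell)$, which has $\asymp M$ elements. Otherwise take one level $(j_1,0,\dots,0)$ with $\varepsilon2^{j_1a_1/\kappa}\asymp1$. In both cases $\sum_{\mathcal A}v_j^2\asymp\rho^2$.

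Let $b_{jk}=\pm cv_j$ independently for $j\in\mathcal A$, with all other coefficients zero. This prior is supported in $\Theta$ for small $c$. Changing one sign moves $g*f$ by at most $C\varepsilon$ in $\mathscr L^2$, so the two-point bound for each coefficient gives $\mathbb E\|X\|_2^2\ge c\rho^2$. Hölder's inequality and (9) with $q=4$ give $\mathbb E\|X\|_1\ge c\rho$. Every estimator satisfies $\mathbb E\|\tilde f-f\|_1\ge\frac12\mathbb E\|X\|_1$. Thus $R_p\ge c\rho^p$ for all $p\ge1$.

### 6.3. Proof of Theorem 1(ii)

All levels of $\mathcal J$ are active, and there $\zeta_B=o(\rho M^{-1/2})$. By (6), for every $\mathcal A\subset\mathcal J$ and every pilot,

$$\Big\|\sum_{\mathcal A}Q_je\Big\|_2\le\Big\|\sum_{\mathcal A}Q_j(\tilde f-f)\Big\|_2+o(\rho).\tag{10}$$

In view of (8), it suffices to find a pilot whose quadratic risk on the layer is at most $(1+o(1))R_2$.

For a wavelet or Fourier ball, round $s$ and $1/r$ down, and $1/\pi$ and $L$ up, to $\mathbb G$. This gives a ball $\Theta'\supset\Theta$. Let $\chi=\sum\chi_jP_j$ with $\chi_j=1\wedge(2-|j|/n^2)_+$. On the levels $|j|\le2n^2$ the two defining norms differ by a factor $1+o(1)$. Indeed, their parameters differ by $O(n^{-3})$, the dimensions are $2^{O(n^2)}$, and $\|\Delta_jf\|_\infty\le2^{|j|}\|\Delta_jf\|_1$. So $\chi\Theta'\subset(1+o(1))\Theta$, while $\sup_{\Theta'}\|f-\chi f\|_2\le2^{-cn^2}$. By Lemma 1, the pilot attached to $\Theta'$ has risk at most $(1+o(1))R_2(\Theta)$.

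For the Sobolev ball, define $\Lambda_0$ and $\mathsf V$ by

$$\varepsilon^2\sum_\omega|g_\omega|^{-2}w_\omega(\Lambda_0-w_\omega)_+=L^2,\qquad \mathsf V(\Lambda)=\varepsilon^2\sum_\omega|g_\omega|^{-2}(1-w_\omega/\Lambda)_+^2 .\tag{11}$$

Pinsker's theorem ([21]; see also [9]) states that the filter $(1-w_\omega/\Lambda_0)_+Z_\omega$ has maximal risk

$$\mathsf V(\Lambda_0)+L^2\Lambda_0^{-2}\sim R_2,\tag{12}$$

provided $\max_{w_\omega\le\Lambda}|g_\omega|^{-2}=o\big(\sum_{w_\omega\le\Lambda}|g_\omega|^{-2}\big)$ as $\Lambda\to\infty$. Here the maximum is $O(\Lambda^{2\max\nu_\ell/s_\ell})=o(\Lambda^{2/\alpha})$, and the sum is at least $c\Lambda^{2/\alpha}$.

Using $Z'$ costs a factor $1+n^{-2}$. Also $1<\Lambda_0\le C\varepsilon^{-2}$, so $s$ and $\log_2\Lambda_0$ can be rounded to $\mathbb G$. On $\bigcup_{\mathcal J}D_j$ rounding changes the filter by $O(n^{-2})$, and the expected energy of $Z'$ there is at most $C_K\rho^2$. Its effect is thus $o(\rho)$, which proves (ii). For the same reason, the unrounded filter with cut-off $y\Lambda_0$, for any fixed $y>0$, may be treated as a pilot on the layer.

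### 6.4. Upper bound in Theorem 1(iii)

From now on $\mu\ge2$ and $r>2\kappa$. The layer is first cut into cells.

Give $\Sigma=\{u\in(0,\infty)^\mu:\sum a_\ell u_\ell=1\}$ its normalised surface measure. For $c>0$ with $\sum a_\ell c_\ell<1$, the sets $\{u\in\Sigma:u\ge c\}$ are compact homothetic simplices. By Vitali's theorem there are finitely many disjoint ones $\Sigma_i$, with corners $c^i$ and measures $\lambda_i$, such that $\sum\lambda_i\ge1-\delta$ and $u\le c^i+\delta$ on $\Sigma_i$. In particular $\lambda_i\le C\delta$.

By compactness there is a positive $\gamma<\min(\delta,\min c^i_\ell)$ such that, for $i'\ne i$, every $u\in\Sigma_{i'}$ has $u_\ell\le c^i_\ell-3\gamma$ for some $\ell$. Define

$$\mathcal J_i=\{j\in\mathcal J:j_\ell\ge tc^i_\ell\text{ for all }\ell\le\mu\},\qquad D^i=\bigcup_{j\in\mathcal J_i}D_j .$$

For $j\in\mathcal J$, the point $(j_1,\dots,j_\mu)/t$ is within $C_K/t$ of $\Sigma$, and $j_1,\dots,j_{\mu-1}$ determine $j$ up to $C_K$ choices. Consequently, for small $\varepsilon$:

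- **(C1)** $j_\ell\le t(c^i_\ell+2\delta)$ for $j\in\mathcal J_i$ and $\ell\le\mu$.
- **(C2)** If $j\in\mathcal J_{i'}$ and $i'\ne i$, then $j_\ell\le t(c^i_\ell-2\gamma)$ for some $\ell\le\mu$. In particular the $D^i$ are disjoint.
- **(C3)** $|\mathcal J_i|\le C_K\lambda_iM$. All but $C_K\delta M$ levels of $\mathcal J$ satisfy, for some $i$, $j_\ell\ge tc^i_\ell+K$ for all $\ell\le\mu$.

Let $\Phi_i$ be the product Fejér kernel in the first $\mu$ variables, with multiplier $\prod_{\ell\le\mu}(1-|\omega_\ell|/d_\ell)_+$, where $d_\ell=\lceil2^{t(c^i_\ell-\gamma)}\rceil$. Put $F_j=Q_je/\rho$ and

$$F=\sum_{\mathcal J}F_j,\qquad G_i=\sum_{\mathcal J_i}F_j,\qquad V=\sum_i\Phi_i*G_i^2 .\tag{13}$$

By (5), Lemma 3 applies to $F$. Together with (3) and (8) it gives, for every $p$ satisfying (4),

$$\rho^{-p}\|e\|_p^p\le\mathsf m_p\int V^{p/2}+\mathrm{rem},\tag{14}$$

where rem is non-random and vanishes in the iterated limit. Now $\int V=\sum\|G_i\|_2^2\le\rho^{-2}\|e\|_2^2$. For $p\le2$, Jensen's inequality and part (ii) give $\hat R_p\le(\mathsf m_p+o(1))R_2^{p/2}$.

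### 6.5. Lower bound in Theorem 1(iii)

This part of the proof is valid for every $p\ge1$.

*Reduction to cells.* Let $\Theta_i(L_i)$ consist of the functions $f=\sum_{\mathcal J_i}P_jf$ in the ball of radius $L_i$. Let $\chi=\sum\chi_jP_j$, where

$$\chi_j=1\wedge K^{-1/2}\operatorname{dist}_\infty\Big(j,\ \mathbb N_0^m\setminus\bigcup_i\mathcal J_i\Big).$$

Round the norms of the cell components of $\chi f$ upwards. This yields a finite set of vectors $(L_i)$, independent of $\varepsilon$ and with $\|(L_i)\|_{\ell^r}\le(1+\delta)L$, such that each $f\in\Theta$ has $\chi f\in\sum_i\Theta_i(L_i)$ for one of them. As the $D^i$ are disjoint, this sum set has minimax quadratic risk at most $\sum_iR_2(\Theta_i(L_i))$. Add to the pilots the estimators that Lemma 1 provides for these sum sets.

Let $\mathcal A$ be the set of $j$ such that $\chi_{j'}=1$ whenever $\|j'-j\|_\infty\le2$. On $\mathcal A$ one has $Q_j\chi f=Q_jf$. For large $K$, (C3) gives $|\mathcal J(K/2)\setminus\mathcal A|\le C_K\delta M$. Apply (10) on $\mathcal A$, (5) on $\mathcal J(K/2)\setminus\mathcal A$, and (8) elsewhere. The result is

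$$R_2(\Theta)\le(1+CK^{-1/2})\max_{(L_i)}\sum_iR_2(\Theta_i(L_i))+(C2^{-cK}+C_K\delta+o(1))\rho^2 .$$

Divide a maximising vector by $1+\delta$, and use the scaling statement of Lemma 1. This gives sets $\Theta_i$ with $\sum_i\Theta_i\subset\Theta$ and

$$\sigma^2:=\rho^{-2}\sum_iR_2(\Theta_i)\ge\rho^{-2}R_2(\Theta)-CK^{-1/2}-C_K\delta-o(1).\tag{15}$$

*The prior.* Each $\Theta_i$ is compact and finite-dimensional. By the minimax theorem [23], it carries a prior with Bayes quadratic risk $R_2(\Theta_i)$. The Bayes risk is concave in the prior and $\xi$ is stationary, so the prior may be averaged over a compact group of translations preserving $\Theta_i$. For Fourier and Sobolev balls use all translations. For wavelet balls, where $\mu=m$, use the group generated by the shifts $2^{1-\lceil tc^i_\ell\rceil}$ in $x_\ell$.

Draw the $f^i$ independently from these priors, and let $f=\sum f^i$. Put

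$$X_i=\rho^{-1}(f^i-\mathbb E[f^i\mid Z]),\qquad \tau_i(x)=\mathbb E[X_i(x)^2\mid Z],\qquad\tau=\sum_i\tau_i .$$

Because the $D^i$ are disjoint, the $X_i$ are independent given $Z$, and the $\tau_i$ are independent. By (9) and (C3), $\mathbb E|X_i(x)|^q\le C_K\lambda_i^{q/2}$ for $q\le4$. Hence $\operatorname{Var}\tau(x)\le C_K\delta$.

The function $\mathbb E\tau_i$ is invariant under the chosen translations. It is therefore constant for Fourier and Sobolev balls. For wavelet balls, invariance and (C1) place its non-zero frequencies in the set $\Omega_i$ of Lemma 2. Since $\int\mathbb E\tau=\sigma^2$, that lemma gives

$$\mathbb E\int(\tau-\sigma^2)^2\le C_K\delta.\tag{16}$$

*The posterior.* Let $\phi$ be even and non-decreasing on $[0,\infty)$, with $0\le\phi\le|\cdot|^p$ and three bounded derivatives. Lindeberg's replacement argument, followed by Anderson's inequality, gives for any $Z$-measurable $d$

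$$\mathbb E\Big[\phi\Big(d-\sum_iX_i(x)\Big)\,\Big|\,Z\Big]\ge\mathbb E_{\mathcal N}\,\phi\big(\sqrt{\tau(x)}\,\mathcal N\big)-C_\phi\sum_i\mathbb E\big[|X_i(x)|^3\mid Z\big].$$

The first term on the right is Lipschitz in $\tau(x)$. Integrating and using (16),

$$\rho^{-p}R_p\ge\mathbb E\phi(\sigma\mathcal N)-C_{K,\phi}\,\delta^{1/2}.$$

Pass to any subsequence along which $R_2/\rho^2$ converges. Use (15), take the iterated limit, and finally let $\phi$ increase to $|\cdot|^p$. This proves $R_p\ge(\mathsf m_p-o(1))R_2^{p/2}$ and completes the proof of Theorem 1. $\square$

### 6.6. Proof of Theorem 2

*The constant.* With $U=\Lambda^{2/\alpha}$,

$$\sum_{w_\omega\le\Lambda}|g_\omega|^{-2}\sim A\,U(\log U)^{\mu-1}.$$

To see this, fix $\omega''$. Terms in which some tied frequency is below a fixed bound contribute $O(U(\log U)^{\mu-2})$. Compare the other terms with an integral and substitute $y_\ell=|\omega_\ell|^{2a_\ell}$. The set $\{y\ge1:\prod y_\ell\le U\}$ has volume asymptotic to $U(\log U)^{\mu-1}/(\mu-1)!$. Summation over $\omega''$ is justified by dominated convergence, since $s_\ell/\alpha>\nu_\ell+1/2$ for $\ell>\mu$.

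It follows that, under the weights $|g_\omega|^{-2}$ on $\{w_\omega\le\Lambda\}$, the variable $(w_\omega/\Lambda)^{2/\alpha}$ is asymptotically uniform on $[0,1]$. So (11) becomes, with $U_0=\Lambda_0^{2/\alpha}$,

$$\frac{\alpha A\varepsilon^2U_0^{1+\alpha}(\log U_0)^{\mu-1}}{(\alpha+1)(\alpha+2)}\sim L^2,\qquad\mathsf V(\Lambda)\sim\frac{\alpha^2A\varepsilon^2U(\log U)^{\mu-1}}{(\alpha+1)(\alpha+2)} .$$

Thus $\log U_0\sim2\kappa\log\varepsilon^{-1}$, and for fixed $y>0$,

$$L^2\Lambda_0^{-2}\sim\kappa\mathsf P,\qquad\mathsf V(y\Lambda_0)\sim(1-\kappa)y^{2/\alpha}\mathsf P.\tag{17}$$

By (12), $R_2\sim\mathsf P$. Theorem 1 now settles $p\le2$, and Section 6.5 gives the lower bound for all $p$.

*The upper bound for $\mu=m$ and $2<p<2/\kappa$.* Write $W\preceq W'$ if $\mathbb E\,1_{\mathcal E}\int(W-W')_+=o(1)$. Fix $y>0$, and let $\tilde f$ be the Pinsker filter of $Z'$ with $\Lambda=y\Lambda_0$. The Fourier projection of $(\tilde f-f)/\rho$ on $D^i$ is

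$$u_i=-(\rho\Lambda)^{-1}\mathcal Mh_i+\eta_i .$$

Here $h_i$ has coefficients $w_\omega f_\omega1_{D^i}(\omega)$, $\mathcal M$ is the multiplier $1\wedge(\Lambda/w_\omega)$, and $\eta_i$ is a stationary centred Gaussian field. Moreover $\rho\Lambda\asymp1$ and $\sum_i\mathbb E\eta_i(x)^2\le(1+n^{-2})\mathsf V(\Lambda)/\rho^2$.

Let $S$ be the block square function of Lemma 4. By (6) and Minkowski's inequality, $S(G_i)\le S(u_i)$ up to a term that is $o(1)$ in mean square. Lemma 4(a) then gives $\Phi_i*G_i^2\preceq\Phi_i*u_i^2$.

Every Fourier coefficient of $\eta_i$ has variance $O(2^{-t\sum_\ell c^i_\ell})$. The same then holds for the coefficients of $\eta_i\mathcal Mh_i$ and $\eta_i^2$, because $\|h_i\|_2$ and $\mathbb E\eta_i^2$ are bounded. Since $\|\Phi_i\|_2^2\le\prod d_\ell$, both $\Phi_i*(\eta_i\mathcal Mh_i)$ and $\Phi_i*\eta_i^2-\mathbb E\eta_i^2$ have mean square $O(2^{-m\gamma t})$. Lemma 4(b) and (17) now yield

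$$V\preceq\rho^{-2}\mathsf P\,\{(1-\kappa)y^{2/\alpha}+\kappa y^{-2}H\},\qquad H=L^{-2}\sum_i\Phi_i*h_i^2 .$$

The function $H\ge0$ does not depend on $y$, and $\int H\le1$. The infimum of the braces over $y$ is $H^\kappa$. Given $\eta>0$, finitely many values of $y$ attain it to within $\eta$ on $\{H\le1/\eta\}$. Hence

$$V1_{\{H\le1/\eta\}}\preceq\rho^{-2}\mathsf P\,(H^\kappa+\eta).$$

On $\mathcal E$, $\|V\|_p\le C_K$ by Lemma 3. By interpolation, the excess in the last display is therefore also negligible in $\mathscr L^{p/2}$. By Cauchy–Schwarz, the set $\{H>1/\eta\}$ contributes at most $C_K\eta^{1/2}$ to $\int V^{p/2}$. Finally $\|H^\kappa\|_{p/2}\le1$, because $\kappa p/2<1$. Letting $\eta\to0$ gives

$$\mathbb E\,1_{\mathcal E}\int V^{p/2}\le\rho^{-p}\mathsf P^{p/2}+o(1),$$

and (14) finishes the proof. $\square$

### 6.7. Super-smooth case

Keep $b_j(Z)$ at the levels where $\theta_\ell2^{j_\ell\beta_\ell}\le(4m)^{-1}\log\varepsilon^{-1}$ and $2^{j_\ell}\le T$ for all $\ell$, and discard the rest. The stochastic error is $O(\varepsilon^{3/4}2^{C\sqrt n})$. The bias is at most $C\sum2^{-\langle j,s'\rangle}$, summed over the discarded levels, and this has the order claimed for $R_p^{1/p}$.

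Conversely, let $\ell$ attain the minimum. Take a level $j$ on the $\ell$th axis with $2^{j_\ell}\asymp(\log\varepsilon^{-1})^{1/\beta_\ell}$, so large that $|g_\omega|\le C\varepsilon^2$ on $D_j$. At this level $\Theta$ contains an $f$ with $\|f\|_p\asymp2^{-j_\ell s'_\ell}$: take equal coefficients if $p\le\pi$, and a single coefficient otherwise. Since $\|g*f\|_2=o(\varepsilon)$, the two-point bound for $f$ and $0$ proves Theorem 3. $\square$

### 6.8. Auxiliary results

**Lemma 1.** *Let $\Theta_0\subset\mathscr L^2$ be bounded and star-shaped about $0$. Multiplying either $\Theta_0$ or $\varepsilon$ by $\lambda\ge1$ multiplies $R_2(\Theta_0)$ by at most $\lambda^2$.*

*Let $\chi=\sum\chi_jP_j$ be a finite sum with $0\le\chi_j\le1$ and $|\chi_j-\chi_{j'}|\le\eta\|j-j'\|_\infty$, where $\eta\le1$. Then some estimator $\tilde f$ based on $Z'$ satisfies*

$$\mathbb E\|\tilde f-\chi f\|_2^2\le(1+C\eta+Cn^{-2})R_2(\Theta_0)\qquad\text{whenever }\chi f\in\Theta_0 .$$

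*Proof.* The minimax risk increases with the class and with $\varepsilon$, and scaling both by $\lambda$ multiplies it by $\lambda^2$. This gives the first claim. Next,

$$\mathcal K\chi-\chi\mathcal K=\sum_{\|j-j'\|_\infty\le2}(\chi_{j'}-\chi_j)P_j\mathcal KP_{j'} .$$

Since $|g_\omega|$ varies by a bounded factor on each $D_j$, one has $\sum_j\|\mathcal KP_jh\|_2^2\le C\|\mathcal Kh\|_2^2$. Hence $\|\mathcal K\chi h\|_2\le(1+C\eta)\|\mathcal Kh\|_2$. So the covariance of $\chi\xi$ is dominated by that of $(1+C\eta)\xi$. Adding independent Gaussian noise to $\chi Z'$ then produces an observation of $\chi f$ in the original model, at noise level $(1+C\eta)(1+n^{-2})^{1/2}\varepsilon$. Apply the first claim. $\square$

**Lemma 2.** *Let $\Omega_i$ be the set of $\omega$ with $2^{t(c^i_\ell-3\delta)}\le|\omega_\ell|\le2^{t(c^i_\ell+3\delta)}$ for some $\ell\le\mu$. If $W_i$ has spectrum in $\Omega_i$ and $\|W_i\|_2\le C_K\lambda_i$, then $\|\sum W_i\|_2^2\le C_K\delta$.*

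*Proof.* For fixed $\omega$, the simplices $\Sigma_i$ with $\omega\in\Omega_i$ lie in $\mu$ slabs of width $8\delta$. As $\mu\ge2$, their total measure is at most $C\delta$. By Cauchy–Schwarz, $|\sum_i(W_i)_\omega|^2\le C\delta\sum_i|(W_i)_\omega|^2/\lambda_i$. Sum over $\omega$. $\square$

**Lemma 3.** *Let $\mu\ge2$, $1\le p<\infty$ and $q=2\max(2^\mu,p)$, and fix $K$. Consider all families of real functions $F_j$, $j\in\mathcal J$, with spectrum in $D_j$ and $\|F_j\|_q\le C_KM^{-1/2}$. With the notation (13), $\|V\|_p\le C_K$ and*

$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \sup_{(F_j)}\Big|\int|F|^p-\mathsf m_p\int V^{p/2}\Big|=0 .$$

*Proof.* By (3) and (C3),

$$\|G_i\|_q\le C_K\lambda_i^{1/2},\qquad\Big\|F-\sum G_i\Big\|_q\le C_K\delta^{1/2},\qquad\|F\|_q+\|V\|_{q/2}\le C_K.\tag{18}$$

The plan is to show that changing the signs of the $G_i$ hardly changes the distribution of their sum.

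*Step 1: a box norm.* Fix $i$ and put $k=2^\mu$. Let $x$ be uniform on $\mathbb T^m$, and let $h^0,h^1$ have density $\Phi_i$, all three being independent. For $\sigma\in\{0,1\}^\mu$ put $h^\sigma=(h_1^{\sigma_1},\dots,h_\mu^{\sigma_\mu},0,\dots,0)$. For real functions define

$$\mathcal G((H_\sigma)_\sigma)=\mathbb E\prod_\sigma H_\sigma(x+h^\sigma),\qquad\|H\|_\square=\mathcal G(H,\dots,H)^{1/k}.$$

The Gowers–Cauchy–Schwarz inequalities [14, Appendix B] for fixed $x$, followed by Hölder's inequality in $x$, give

$$|\mathcal G((H_\sigma))|\le\prod_\sigma\|H_\sigma\|_\square,\qquad\Big|\mathbb E\,H(x+h^0)\prod_{\ell\le\mu}U_\ell(x,h^0)\Big|\le\|H\|_\square .\tag{19}$$

The second holds for complex $U_\ell$ with $|U_\ell|\le1$ and $U_\ell$ independent of $h^0_\ell$. By the first, $\|\cdot\|_\square$ is a seminorm. It is translation invariant.

Let $E$ be the space of real trigonometric polynomials up to any given degree, with this seminorm and modulo its null space. M. Riesz's classical argument for even exponents applies to $E$, as follows. Let $u:\mathbb T\to E$ be a trigonometric polynomial of mean zero, with conjugate function $\tilde u$. Then $u+\mathrm i\tilde u$ has only positive frequencies, so the complex multilinear extension of $\mathcal G$ satisfies

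$$\int_{\mathbb T}\mathcal G(u+\mathrm i\tilde u,\dots,u+\mathrm i\tilde u)=0 .$$

Expanding and using (19) gives $\|\tilde u\|^k\le(\|u\|+\|\tilde u\|)^k-\|\tilde u\|^k$, with norms in $\mathscr L^k(\mathbb T;E)$. Thus $\|\tilde u\|\le\|u\|/(2^{1/k}-1)$.

Apply Bourgain's theorem to the $E$-valued function formed by the translates of $H$ in direction $\ell$. By translation invariance, changing the signs of the dyadic frequency blocks of $H$ in one variable changes $\|H\|_\square$ by at most a factor depending only on $\mu$.

*Step 2: $\|G_i\|_\square=o(1)$.* Split $\mathcal J_i$ into at most $C_K$ classes on which $j''$ and the residues of $j_1,\dots,j_\mu$ modulo $3$ are constant. It suffices to treat one class. Within it, distinct values of $j_\ell$ occupy distinct dyadic blocks. So Step 1 gives, for independent random signs $\epsilon_{\ell,u}$,

$$\Big\|\sum_jF_j\Big\|_\square^k\le C\,\mathbb E_\epsilon\Big\|\sum_j\epsilon_{1,j_1}\cdots\epsilon_{\mu,j_\mu}F_j\Big\|_\square^k=C{\sum}^{*}\,\mathcal G((F_{j^\sigma})_\sigma).\tag{20}$$

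The starred sum is over the tuples $(j^\sigma)$ for which there are perfect matchings $\mathcal P_1,\dots,\mathcal P_\mu$ of $\{0,1\}^\mu$ with $j^\sigma_\ell=j^{\sigma'}_\ell$ whenever $\{\sigma,\sigma'\}\in\mathcal P_\ell$. Each term is at most $C_KM^{-k/2}$ in modulus.

For given matchings, the first $\mu-1$ coordinates involve $(\mu-1)k/2$ integers of size $O(n)$, and these determine the tuple up to $C_K$ choices. If the matchings are not all equal, some pair $\{\sigma,\sigma'\}$ belongs to $\mathcal P_\mu$ but not to some $\mathcal P_\ell$. Then

$$\Big|\sum_{\ell'<\mu}a_{\ell'}\big(j^\sigma_{\ell'}-j^{\sigma'}_{\ell'}\big)\Big|\le C_K$$

is a non-trivial constraint on those integers. There are therefore at most $C_KM^{k/2}/n$ such tuples. Every other tuple in the sum is paired by exactly one matching, common to all coordinates. The starred sum in (20) thus equals

$$\sum_{\mathcal P}\mathbb E\prod_{\{\sigma,\sigma'\}\in\mathcal P}\Gamma_{\sigma\sigma'}+O(1/n),\qquad\Gamma_{\sigma\sigma'}=\sum_jF_j(x+h^\sigma)F_j(x+h^{\sigma'}).$$

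The $\Gamma_{\sigma\sigma'}$ have bounded $k$th moments, so it remains to show that $\mathbb E\Gamma_{\sigma\sigma'}^2\to0$. Choose $\ell$ with $\sigma_\ell\ne\sigma'_\ell$, and write

$$\mathbb E\Gamma_{\sigma\sigma'}^2=\sum_{j,j'}\mathbb E\,(F_jF_{j'})(x+h^\sigma)\,(F_jF_{j'})(x+h^{\sigma'}).$$

If $|j_\ell-j'_\ell|\ge4$, every frequency of $F_jF_{j'}$ has $|\omega_\ell|\ge2^{tc^i_\ell-4}>d_\ell$. Integration over $h_\ell^{\sigma_\ell}$, which occurs only in the first factor, then gives zero. At most $C_KM^2/n$ pairs remain, and each contributes at most $C_KM^{-2}$.

*Step 3: changing signs.* For $z\in\mathbb R$ and arbitrary signs, let $U=\exp(\mathrm iz\sum_{i'\ne i}\pm G_{i'})$. By (C2), $U=\prod_{\ell\le\mu}e^{\mathrm izH_\ell}$, where $H_\ell$ is real, $\|H_\ell\|_2\le C_K$, and $H_\ell$ has degree at most $2^{-\gamma t}d_\ell$ in $x_\ell$.

By Parseval's identity, shifting $x_\ell$ by $h^0_\ell$ changes $H_\ell$ by at most $C_K2^{-\gamma t}$ in mean square. In $\int G_iU=\mathbb E(G_iU)(x+h^0)$, remove this shift from the $\ell$th factor of $U$, for each $\ell$. Then (19) and Step 2 give

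$$\Big|\int G_iU\Big|\le\|G_i\|_\square+C_K|z|2^{-\gamma t/2}=(1+|z|)\,o(1).$$

Reversing the sign of $G_i$ therefore changes $\int\exp(\mathrm iz\sum\pm G_{i'})$ by

$$2\Big|\int U\sin(zG_i)\Big|\le(1+z^2)\,o(1)+C_K|z|^3\lambda_i^{3/2}.$$

The number of cells does not depend on $\varepsilon$, and $\sum\lambda_i^{3/2}\le C\delta^{1/2}$. Averaging over all signs and using (18),

$$\Big|\int e^{\mathrm izF}-\int\prod_i\cos(zG_i)\Big|\le(1+z^4)(C_K\delta^{1/2}+o(1)).$$

*Step 4: the limit.* The product of cosines differs from $\exp(-z^2\sum G_i^2/2)$ by at most $Cz^4\sum G_i^4$, whose integral is at most $C_Kz^4\delta$.

By (C1), a frequency of $G_i^2$ outside $\Omega_i$ has $|\omega_\ell|\le2^{-2\delta t}d_\ell$ for all $\ell\le\mu$. There the multiplier of $\Phi_i$ is $1-o(1)$. So $G_i^2-\Phi_i*G_i^2$ has spectrum in $\Omega_i$, up to $o(1)$ in $\mathscr L^2$. Lemma 2 gives $\|\sum G_i^2-V\|_2\le C_K\delta^{1/2}+o(1)$. Altogether,

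$$\Big|\int e^{\mathrm izF}-\int e^{-z^2V/2}\Big|\le(1+z^4)(C_K\delta^{1/2}+o(1)).\tag{21}$$

These integrals are the characteristic functions of $F(x)$ and $\sqrt{V(x)}\,\mathcal N$, with $\mathcal N$ independent of $x$. Both variables have bounded moments of order $2p$, by (18).

If the lemma failed, there would be a sequence of families along which the $p$th moments stay apart while the right side of (21) tends to zero. Along a subsequence both variables converge in law, and (21) makes the limits equal. Uniform integrability then gives a contradiction. $\square$

**Lemma 4.** *Let $\mu=m\ge2$, and let $u$ be real with spectrum in $D^i$. For a block $B$ of level $j$, put $I_B=\bigcup_{k\in B}\prod_\ell[k_\ell/N_{j_\ell},(k_\ell+1)/N_{j_\ell})$. Define $S(u)^2=\sum_j\sum_B[b_B(u)]_2^2\,1_{I_B}$, so that $\|S(u)\|_2=\|u\|_2$. Let $\mathcal M$ be the multiplier $1\wedge(\Lambda/w_\omega)$. Then, uniformly in $u$ and $\Lambda$:*

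*(a) $\|\Phi_i*(u^2-S(u)^2)\|_1\le o(1)\|u\|_2^2$;*

*(b) $\big\|\big(\Phi_i*((\mathcal Mu)^2-u^2)\big)_+\big\|_1\le o(1)\|u\|_2^2$.*

*Proof.* By duality, $\|\Phi_i*W\|_1$ is the supremum of $\int\varphi W$ over $\varphi=\Phi_i*\varphi_0$ with $|\varphi_0|\le1$. Such a $\varphi$ is bounded by $1$ and has degree below $d_\ell$ in $x_\ell$. Bernstein's inequality gives $\|\partial_\ell\varphi\|_\infty\le Cd_\ell$.

(a) Let $\tilde u$ be obtained by multiplying $b_B(u)$ by the mean of $\varphi$ over $I_B$, for every block. Then $\int\varphi S(u)^2=\langle u,\tilde u\rangle$. At most $C_KM$ levels occur in $u$, and at each of them $d_\ell/N_{j_\ell}\le C2^{-\gamma t}$. By (2),

$$\|\varphi u-\tilde u\|_2\le CT2^{-\gamma t}\sum_j\|Q_ju\|_2\le C_KT2^{-\gamma t}M^{1/2}\|u\|_2=o(1)\|u\|_2 .$$

(b) Write the symbol of $\mathcal M$ as $\cos\vartheta_\omega$ with $\sin\vartheta_\omega\ge0$, and let $\mathcal M'$ have symbol $\sin\vartheta_\omega$. Since $\Phi_i*(\mathcal M'u)^2\ge0$, it suffices to bound

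$$\int\varphi\,\{(\mathcal Mu)^2+(\mathcal M'u)^2-u^2\}.$$

Tile $\mathbb Z^m$ by boxes $J$ with sides $d_\ell$, and let $u_J$ be the corresponding Fourier pieces of $u$. On $D^i$ one has $|\omega_\ell|\ge c2^{\gamma t}d_\ell$. So $\log w_\omega$, and hence $\vartheta_\omega$, varies by $o(1)$ over adjacent boxes meeting $D^i$. Replacing $\vartheta_\omega$ by a constant $\vartheta_J$ on each box costs $o(1)\|u\|_2^2$. The integral then becomes

$$\sum_{J,J'}\{\cos(\vartheta_J-\vartheta_{J'})-1\}\int\varphi\,u_J\,\overline{u_{J'}} .$$

Only equal or adjacent boxes contribute, so this is $o(1)\sum_J\|u_J\|_2^2=o(1)\|u\|_2^2$. $\square$

## References

[1] Akakpo, N. (2017). Multivariate intensity estimation via hyperbolic wavelet selection. *J. Multivariate Anal.* **161** 32–57.

[2] Benhaddou, R. (2017). On minimax convergence rates under $L^p$-risk for the anisotropic functional deconvolution model. *Statist. Probab. Lett.* **130** 120–125.

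[3] Benhaddou, R. and Liu, Q. (2018). Anisotropic functional deconvolution with long-memory noise: the case of a multi-parameter fractional Wiener sheet. arXiv:1812.07479.

[4] Benhaddou, R., Pensky, M. and Picard, D. (2013). Anisotropic denoising in functional deconvolution model with dimension-free convergence rates. *Electron. J. Stat.* **7** 1686–1715.

[5] Bilyk, D. and Lacey, M. T. (2008). On the small ball inequality in three dimensions. *Duke Math. J.* **143** 81–115.

[6] Blei, R. and Janson, S. (2004). Rademacher chaos: tail estimates versus limit theorems. *Ark. Mat.* **42** 13–29.

[7] Bourgain, J. (1983). Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.* **21** 163–168.

[8] Bourgain, J. (1986). Vector-valued singular integrals and the $H^1$-BMO duality. In *Probability Theory and Harmonic Analysis* 1–19. Dekker.

[9] Cavalier, L. (2008). Nonparametric statistical inverse problems. *Inverse Problems* **24** 034004.

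[10] Cavalier, L. and Tsybakov, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123** 323–354.

[11] Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 569–609.

[12] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

[13] Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

[14] Green, B. and Tao, T. (2010). Linear equations in primes. *Ann. of Math.* **171** 1753–1850.

[15] Guerre, E. and Tsybakov, A. B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. *Probab. Theory Related Fields* **112** 33–51.

[16] Ingster, Yu. I. and Suslina, I. A. (2007). On estimation and detection of a function from tensor product spaces. *Zap. Nauchn. Sem. POMI* **351** 180–218.

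[17] Johnstone, I. M., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. *J. R. Stat. Soc. Ser. B* **66** 547–573.

[18] Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

[19] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Math.* **1738** 85–277. Springer.

[20] Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* **10** 399–432.

[21] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** 120–133.

[22] Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. *Proc. Natl. Acad. Sci. USA* **33** 333–338.

[23] Wald, A. (1950). *Statistical Decision Functions*. Wiley.

[24] Wishart, J. R. (2019). Smooth hyperbolic wavelet deconvolution with anisotropic structure. *Electron. J. Stat.* **13** 1694–1716.
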